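# A short proof of the two-eigenvalue condition for synchronization of Lur'e networks with uncertain links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the synchronization theorem of Diwadkar and Vaidya. The theorem concerns identical discrete-time Lur'e systems with an incrementally sector-bounded nonlinearity. They are coupled over an undirected graph whose link weights have positive means and fluctuate independently in time, without correlation between links. If one matrix satisfies a Riccati inequality at both the second smallest and the largest eigenvalue of the mean Laplacian, then the network synchronizes exponentially in mean square, up to an error caused by additive noise. Our proof averages out the link noise first, removes the nonlinearity on each pair of nodes by completing a square, and only then uses the Laplacian eigenvectors. It needs no stochastic Positive Real Lemma, no Riccati equation of network size and no Schur complement. It also shows that one term of the original condition can be deleted. The same square proves the primal form of the stochastic Positive Real Lemma, and an example shows that the dual form is not sufficient on its own.

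## I. Introduction

Synchronization tests whose size does not grow with the network have a long history. The master stability function of [3] reduces local synchronization to one test for each Laplacian eigenvalue. Lyapunov functions built from differences of node states give global results in [4], [5]. For Lur'e networks without stochastic links, conditions that involve only the extreme nonzero Laplacian eigenvalues are obtained in [6], [7].

Lur'e networks with stochastic links are treated by Diwadkar and Vaidya [1], and the case of scalar nodes is developed in [2]. The main synchronization result, [1, Theorem 19], is a condition of the size of one node. The network enters it through two eigenvalues of the mean Laplacian, the coefficient of dispersion (CoD) of the links, and a factor $\tau$ that reflects where the uncertain links lie. Li and Chen [8] prove a related result for linear agents, starting from a mean square stability criterion of network size.

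The only proof of the general theorem that we know is that of [1], which has four stages:

1. A stochastic Positive Real Lemma (PRL) is proved, using a quoted equivalence between two Riccati equations.
2. The network is transformed into a Lur'e system of dimension $(N-1)n$, and the PRL is applied to it. Here $N$ is the number of nodes and $n$ is their dimension.
3. The resulting Riccati equation is bounded by a block diagonal one through Kronecker product calculations.
4. A Schur complement with $5\times5$ blocks reduces the test to two eigenvalues.

In this paper we avoid these constructions by changing the order of the argument. The link noise is averaged first, so it contributes only a variance and never meets the nonlinearity. The nonlinearity is removed next, on pairs of nodes, where its sector condition is given. It therefore never has to be transformed. What remains is a quadratic form in the state. It splits along the Laplacian eigenvectors, and each of its terms is a convex quadratic polynomial in the eigenvalue. The complete proof consists of Lemma 3 and the Appendix. The only outside facts it uses are elementary properties of symmetric matrices and the triangle inequality in $L^2$.

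The ingredients are not new. The Lyapunov function, its expression through pairs of nodes, the estimate involving $\tau$, and the idea of using convexity in the eigenvalue all appear in [1]. Convexity is used directly in the linear setting of [8]. Completing the square is the classical step behind the positive real and bounded real lemmas [9]. Our contribution is the direct route between these ingredients and the weaker hypothesis that it yields.

Section II proves the inequality that removes the nonlinearity and, as a by-product, the primal stochastic PRL. Section III formulates the network problem and states the main theorem. Section IV examines the hypotheses through examples, and Section V concludes.

## II. Stability of Uncertain Lur'e Systems

In this section we consider a single Lur'e system. Of its results, only Lemma 3 is needed for synchronization. Throughout the paper, $\|z\|_M^2:=z^\top Mz$, inequalities between symmetric matrices refer to the semidefinite order, initial states are deterministic, and nonlinearities are measurable.

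### A. Problem Formulation

Consider
$$
x_{t+1}=A(\Xi(t))x_t-B\phi(Cx_t,t)+v_t, \tag{1}
$$
where $x_t\in\mathbb R^n$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{m\times n}$. The parameters $\Xi(t)$ are identically distributed, and each is independent of all randomness before time $t$. The entries of $A(\Xi(t))$ have finite second moments, and $E\|v_t\|^2\le\omega^2$.

**Assumption 1.** There is a matrix $D$ such that $\phi(y,t)^\top\big(y-D\phi(y,t)\big)\ge0$ for all $y$ and $t$.

**Definition 2.** System (1) is *mean square exponentially stable* if there are constants $c_1,c_2>0$ and $\beta\in(0,1)$ such that $E\|x_t\|^2\le c_1\beta^t\|x_0\|^2+c_2\omega^2$ for all $x_0$ and $t$.

### B. Main Results

Put $\Sigma:=D+D^\top$. We call a symmetric matrix $P>0$ *admissible* if $T:=\Sigma-B^\top PB>0$. In that case $\Sigma>0$, and we set
$$
H:=P+PBT^{-1}B^\top P\ \ge\ P. \tag{2}
$$
The following lemma replaces the value $u$ of the nonlinearity by the linear expression $\Sigma^{-1}y$.

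**Lemma 3.** Let $P$ be admissible and let $u^\top(y-Du)\ge0$. Then, for every $b\in\mathbb R^n$,
$$
\|b-Bu\|_P^2\le\|b-B\Sigma^{-1}y\|_H^2+\|y\|_{\Sigma^{-1}}^2 .
$$

*Proof.* Put $a=b-B\Sigma^{-1}y$ and $w=\Sigma^{-1}y-u$, so that $b-Bu=a+Bw$. Expanding the squares gives the two identities
$$
\begin{aligned}
\|a+Bw\|_P^2&=\|a\|_H^2+\|w\|_\Sigma^2-\|w-T^{-1}B^\top Pa\|_T^2,\\
\|w\|_\Sigma^2&=\|y\|_{\Sigma^{-1}}^2-2u^\top(y-Du).
\end{aligned}
$$
Both subtracted terms are nonnegative. ∎

The primal stochastic PRL, [1, Theorem 4, part 1], follows at once.

**Theorem 4.** Let Assumption 1 hold and put $A_T:=A(\Xi(t))-B\Sigma^{-1}C$. If an admissible $P$ satisfies
$$
E[A_T^\top HA_T]+C^\top\Sigma^{-1}C<P, \tag{3}
$$
then (1) is mean square exponentially stable.

*Proof.* The left side of (3) is at most $\beta P$ for some $\beta\in(0,1)$. Apply Lemma 3 with $b=A(\Xi(t))x_t$, $y=Cx_t$ and $u=\phi(y,t)$. Since $\Xi(t)$ is independent of $x_t$, we get $E\|x_{t+1}-v_t\|_P^2\le\beta E\|x_t\|_P^2$. By the triangle inequality, $r_t:=(E\|x_t\|_P^2)^{1/2}$ satisfies $r_{t+1}\le\sqrt\beta\,r_t+\|P\|^{1/2}\omega$. Hence $r_t\le\beta^{t/2}r_0+\|P\|^{1/2}\omega/(1-\sqrt\beta)$, and squaring proves the claim. ∎

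**Remark 5.** Part 2 of [1, Theorem 4] is a transposed condition. If the two parts are assumed together, Theorem 4 applies. Part 2 alone does not imply stability, as Section IV-C shows. The synchronization theorem does not depend on it.

## III. Synchronization of Lur'e Networks with Uncertain Links

In this section we describe the network and its links, and then state the main theorem.

### A. Formulation of the Synchronization Problem

Consider $N\ge2$ identical systems with states $x^i_t\in\mathbb R^n$, coupled by
$$
x^i_{t+1}=Ax^i_t-B\phi(Cx^i_t,t)+\sum_{j\ne i}\big(\mu_{ij}+\xi_{ij}(t)\big)\,GC\,(x^j_t-x^i_t)+v^i_t, \tag{4}
$$
where $A$ is now a constant matrix and $G\in\mathbb R^{n\times m}$. The additive noise satisfies $E\|v_t^i\|^2\le\omega^2$. For centered noise with covariance $R_v$, one may take $\omega^2=\operatorname{tr}R_v$.

**Assumption 6.** There is a matrix $D$ such that, for all $y,y'$ and $t$, the increment $u=\phi(y,t)-\phi(y',t)$ satisfies $u^\top(y-y'-Du)\ge0$.

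This matrix is called $D_1$ in [1]. For the network, $\Sigma$, $H$ and admissibility refer to it. The other conditions imposed on $\phi$ in [1] are not needed.

**Definition 7.** Let $d_t:=\sum_{i<j}\|x^i_t-x^j_t\|^2$. The network (4) is *mean square exponentially synchronizing* if there are constants $c_1,c_2>0$ and $\beta\in(0,1)$ such that $E\,d_t\le c_1\beta^td_0+c_2\omega^2$ for all initial states and all $t$.

**Remark 8.** For each pair of nodes, Definition 7 gives
$$
E\|x^i_t-x^j_t\|^2\le\bar K\beta^t\|x^i_0-x^j_0\|^2+c_2\omega^2,\qquad \bar K=\frac{c_1d_0}{\|x_0^i-x_0^j\|^2}.
$$
This is [1, Definition 9], with a constant of the form obtained in the proof of [1, Lemma 10]. When $x_0^i=x_0^j$, that constant is undefined and the first term is read as $c_1\beta^td_0$.

### B. Model of the Uncertain Links

The graph is undirected, so $\mu_{ij}=\mu_{ji}$ and $\xi_{ij}=\xi_{ji}$. Both vanish when $\{i,j\}$ is not a link. Let $E_U$ be the set of uncertain links; on all other links $\xi_{ij}=0$.

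**Assumption 9.** Every link $e$ has mean weight $\mu_e>0$. The variables $\xi_e(t)$, $e\in E_U$, have mean zero and variance $\sigma_e^2$, and are uncorrelated for distinct links. The vector $\xi(t)=(\xi_e(t))_{e\in E_U}$ is independent of all randomness before time $t$.

For a pair $e=\{i,j\}$ with $i<j$, let $\ell_e=\ell_{ij}\in\mathbb R^N$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. The mean Laplacian is
$$
L=\sum_e\mu_e\ell_e\ell_e^\top=L_u+L_d,
$$
where $L_u$ collects the uncertain links and $L_d$ the others. The eigenvalues of $L$ are $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$. Let $\lambda_{N_u}$ be the largest eigenvalue of $L_u$, and let $\lambda_{2_d}$ be the second smallest eigenvalue of $L_d$. As in [1], the largest CoD and the location factor are
$$
\bar\gamma:=\max_{e\in E_U}\frac{\sigma_e^2}{\mu_e},\qquad \tau:=\frac{\lambda_{N_u}}{\lambda_{N_u}+\lambda_{2_d}}.
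$$
If $E_U$ is empty, we put $\bar\gamma=\tau=0$.

### C. Sufficient Condition for Synchronization

Write $K:=GC$ and $A_0:=A-B\Sigma^{-1}C$. For an admissible $P$, define
$$
F(\lambda):=(A_0-\lambda K)^\top H(A_0-\lambda K)+2\bar\gamma\tau\lambda\,K^\top PK+C^\top\Sigma^{-1}C. \tag{5}
$$

**Theorem 10.** Let Assumptions 6 and 9 hold. Suppose that an admissible $P$ satisfies
$$
F(\lambda_2)<P\qquad\text{and}\qquad F(\lambda_N)<P. \tag{6}
$$
Then the network (4) is mean square exponentially synchronizing. More precisely, choose $\beta\in(0,1)$ with $F(\lambda_2)\le\beta P$ and $F(\lambda_N)\le\beta P$. Then
$$
E\,d_t\le2\|P\|\,\|P^{-1}\|\left(\beta^td_0+\frac{N^2\omega^2}{(1-\sqrt\beta)^2}\right). \tag{7}
$$

*Proof.* The proof is given in the Appendix. ∎

**Corollary 11** (Diwadkar and Vaidya [1, Theorem 19]). Let Assumptions 6 and 9 hold. Suppose there is an admissible $P$ such that, for each $\lambda\in\{\lambda_2,\lambda_N\}$ and some $R_\lambda>0$,
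$$
P=(A_0-\lambda K)^\top H(A_0-\lambda K)+2\bar\gamma\tau\lambda\,K^\top HK+C^\top\Sigma^{-1}C+R_\lambda. \tag{8}
$$
Then the network (4) is mean square exponentially synchronizing.

*Proof.* Since $H\ge P$, equation (8) implies (6). ∎

Equation (8) is the condition of [1], with its terms collected by means of (2). As in the proof given there, one matrix $P$ serves for both eigenvalues.

## IV. Significance of the Hypotheses

In this section we give three examples, all without additive noise. None of them is used in the proofs.

### A. Significance of the Deleted Term

Conditions (6) and (8) differ by the term $2\bar\gamma\tau\lambda K^\top(H-P)K$. This term arises when the square is completed before the noise is averaged.

To see its effect, take the complete graph with every link uncertain, of mean $\mu$ and variance $\sigma^2$. Then $\lambda_2=\lambda_N=N\mu$ and $\tau=1$. Take scalar nodes with $B=C=D=1$, $G=g$ and $A=\frac12+N\mu g$, and put $s:=2N\sigma^2g^2$. A scalar $P=p$ is admissible when $0<p<2$, and then $H=2p/(2-p)$.

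Condition (8) becomes $s<\frac54-\frac12(p+p^{-1})$, which is feasible exactly when $s<\frac14$. Condition (6) becomes $sp+\frac12<p$, which is feasible exactly when $s<\frac34$.

In this example Theorem 10 thus allows three times the variance, and its bound is sharp. Indeed, $\phi=0$ satisfies Assumption 6, and for it the equality in (12) below gives $E\,d_{t+1}=(\frac14+s)E\,d_t$.

### B. Significance of the Common Matrix $P$

It is not enough to solve (8) at one of the two eigenvalues, or at both with different matrices. Take the cycle on four nodes with deterministic weights $1,2,1,2$. Its Laplacian eigenvalues are $0,2,4,6$. Let $n=3$, $m=1$, $B=0$, $D=\frac12$ and $\phi(y,t)=y$. Choose $A$, $G$ and $C$ so that $A-\lambda GC$ is the companion matrix of
$$
\frac{6-\lambda}{4}\Big(z-\frac23\Big)^3+\frac{\lambda-2}{4}\Big(z+\frac23\Big)^3 .
$$
This is possible because $\lambda$ enters only one row of that matrix, and does so affinely.

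Now (8) is a Lyapunov equation. It is solvable at $\lambda=2$ and at $\lambda=6$, where the spectral radius is $\frac23$. At $\lambda=4$ the polynomial is $z^3+\frac43z$, which has roots outside the unit disk. The corresponding mode is unstable, so the network does not synchronize.

### C. Significance of the Primal Form of the PRL

Part 2 of [1, Theorem 4] asks for $Q>0$ with $\Sigma-CQC^\top>0$ and
$$
Q>E\big[A_TQA_T^\top+A_TQC^\top(\Sigma-CQC^\top)^{-1}CQA_T^\top\big]+B\Sigma^{-1}B^\top . \tag{9}
$$
The last term is printed there as $B^\top\Sigma^{-1}B$. The two versions agree in the following example.

Let $n=m=4$, $D=\frac12I$, $h=\frac12(1,1,1,1)^\top$, $B=hh^\top$ and $C=I-hh^\top$. Let $\xi_1,\xi_2$ be independent, each equal to $\pm0.6$ with equal probability, and put
$$
\eta=(\xi_1,-\xi_1,\xi_2,-\xi_2)^\top,\qquad A(\Xi)=\eta h^\top,\qquad \phi(y)_i=y_i-0.9|y_i| .
$$
Each $\phi(y)_i$ is increasing in $y_i$, and $\phi^\top(y-D\phi)=0.095\|y\|^2$. Also $A_T=\eta h^\top$, because $BC=0$.

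For $Q=1.1B+0.9C$ we have $\Sigma-CQC^\top=I-0.9C>0$, $A_TQC^\top=0$, and
$$
E[A_TQA_T^\top]=1.1\,E[\eta\eta^\top]\le0.792\,C.
$$
Hence (9) holds. However, $x_0=h$ gives $x_1=\eta$ and $x_2=1.08\,h$. By positive homogeneity, $x_{2t}=1.08^t\,h$ on every sample path, so the system is unstable.

## V. Conclusions

The synchronization theorem of [1] follows from a variance computation, one completed square, and the convexity of a quadratic polynomial. Taken in this order, these steps require no stability theory for the full network. They also weaken the Riccati condition and give an explicit error bound for additive noise with bounded second moments. The small gain interpretation and the torus results of [1] have not been revisited.

## Appendix

*Proof of Theorem 10.* Let $q_1=\mathbf 1/\sqrt N,q_2,\dots,q_N$ be orthonormal vectors with $Lq_k=\lambda_kq_k$. Then
$$
\Pi:=I-q_1q_1^\top=\frac1N\sum_{i<j}\ell_{ij}\ell_{ij}^\top=\sum_{k\ge2}q_kq_k^\top .
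$$
Let $M\ge0$ and let $Z$ be a matrix with $N$ columns. Since $\|Zg\|_M^2=\operatorname{tr}(Z^\top MZ\,gg^\top)$, a sum $\sum_gc_g\|Zg\|_M^2$ is a nondecreasing function of the matrix $\sum_gc_g\,gg^\top$ alone. We call this the *trace rule*. It gives
$$
V_M(Z):=\frac1N\sum_{i<j}\|Z\ell_{ij}\|_M^2=\sum_{k\ge2}\|Zq_k\|_M^2. \tag{10}
$$

Fix $t$. Let $X=X_t$, $U$ and $W$ be the matrices with columns $x_t^i$, $\phi(Cx_t^i,t)$ and $v_t^i$, and put $z_k:=Xq_k$. Then (4) reads
$$
X_{t+1}-W=Y-\sum_{e\in E_U}\xi_e(t)\,KX\ell_e\ell_e^\top,\qquad Y:=AX-KXL-BU. \tag{11}
$$

*Step 1: the link noise.* Given $X$, the matrix $Y$ is fixed and the $\xi_e(t)$ are centered and uncorrelated. Moreover, $V_P$ is a quadratic form, and $V_P(b\ell_e^\top)=\|b\|_P^2\,\ell_e^\top\Pi\ell_e=2\|b\|_P^2$ for every vector $b$. Therefore
$$
\begin{aligned}
E[V_P(X_{t+1}-W)\mid X]&=V_P(Y)+2\sum_{e\in E_U}\sigma_e^2\|KX\ell_e\|_P^2\\
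&\le V_P(Y)+2\bar\gamma\tau\sum_{k\ge2}\lambda_k\|Kz_k\|_P^2 .
\end{aligned}\tag{12}
$$
To justify the inequality, note that $\lambda_{2_d}L_u\le\lambda_{2_d}\lambda_{N_u}\Pi\le\lambda_{N_u}L_d$. Adding $\lambda_{N_u}L_u$ gives $L_u\le\tau L$. Thus
$$
\sum_{e\in E_U}\sigma_e^2\ell_e\ell_e^\top\le\bar\gamma L_u\le\bar\gamma\tau\sum_{k\ge2}\lambda_kq_kq_k^\top,
$$
and the trace rule applies.

*Step 2: the nonlinearity.* For each pair $i<j$, Assumption 6 allows us to apply Lemma 3 with $y=CX\ell_{ij}$, $u=U\ell_{ij}$ and $b=(AX-KXL)\ell_{ij}$. Summing over the pairs gives
$$
V_P(Y)\le V_H(A_0X-KXL)+V_{\Sigma^{-1}}(CX). \tag{13}
$$

*Step 3: the eigenvalues.* For fixed $z$, the function $\lambda\mapsto z^\top F(\lambda)z$ is a polynomial of degree at most two whose $\lambda^2$ coefficient is $\|Kz\|_H^2\ge0$. It is therefore convex, and $F(\lambda)\le\beta P$ on all of $[\lambda_2,\lambda_N]$. Insert (13) into (12), and use (10) with $(A_0X-KXL)q_k=(A_0-\lambda_kK)z_k$. This gives
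$$
E[V_P(X_{t+1}-W)\mid X]\le\sum_{k\ge2}z_k^\top F(\lambda_k)z_k\le\beta\sum_{k\ge2}\|z_k\|_P^2=\beta V_P(X). \tag{14}
$$

*Step 4: iteration.* Since $\Pi\le I$, the trace rule gives $E\,V_P(W)\le N\|P\|\omega^2$. Put $r_t:=(E\,V_P(X_t))^{1/2}$. By (14) and the triangle inequality in $L^2$, we have $r_{t+1}\le\sqrt\beta\,r_t+\omega\sqrt{N\|P\|}$. Hence
$$
r_t\le\beta^{t/2}r_0+\frac{\omega\sqrt{N\|P\|}}{1-\sqrt\beta}.
$$
Squaring, and using $(a+b)^2\le2a^2+2b^2$ together with $d_t/\|P^{-1}\|\le NV_P(X_t)\le\|P\|\,d_t$, yields (7). ∎
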